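\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\poly}{poly}

\title{Learning Nearly Pauli Sparse Unitaries by Averaging:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

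\begin{abstract}
We revisit the learning of an $n$-qubit unitary $U$ whose Pauli coefficients have $\ell_1$-mass at most $\epsilon$ outside an unknown set of size $s$. Honjani and Heidari showed that $\tilde O(s^6/\epsilon^4)$ forward queries yield a mapping within $O(\epsilon)$ of $U$ in diamond distance, and an efficient circuit within $O(\sqrt{s\epsilon})$. We give a short proof of a stronger statement: $\tilde O(s^6/\epsilon^2)$ forward queries and polynomial time yield a circuit within $O(\epsilon)$.

The idea is to learn $U\otimes U^\dagger$ in place of $U$. Its Pauli coefficients can be estimated by plain averages, and these averages, multiplied by a fixed step size, are the rotation angles of the output circuit. Beyond linear algebra, the proof uses only the scalar Chernoff and Hoeffding bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reconstructing a quantum process from experiments is a basic step in testing a quantum device. For an arbitrary $n$-qubit unitary, reaching diamond distance $\epsilon$ costs $\Theta(4^n/\epsilon)$ queries \citep{HKOT23}, so an efficient learner has to exploit structure.

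One such structure is concentration of the Pauli expansion $U=\sum_x\alpha_x\sigma^x$. \citet{HH26} call $U$ nearly $(s,\epsilon)$-sparse if removing at most $s$ terms leaves coefficients of total magnitude at most $\epsilon$. Their main theorem (Result~2, stated in full in their Section~5.2) makes two assertions about such a $U$.
\begin{enumerate}
\item[(A)] With $\tilde O(s^6/\epsilon^4)$ forward queries, one can learn a mapping at diamond distance $O(\epsilon)$ from $U$.
\item[(B)] With as many queries and polynomial time, one can construct, with high probability, a circuit of $\poly(n,s,1/\epsilon)$ gates at diamond distance $O(\sqrt{s\epsilon})$ from $U$.
\end{enumerate}

Most of their proof deals with two obstacles. First, queries do not reveal the global phase of $U$, so the $\alpha_x$ are not expectation values. They therefore run Clifford shadow tomography twice, select a reference coefficient, bound it from below, divide by its estimate, and threshold the quotients. Second, the resulting operator need not be unitary. They implement it by a linear combination of unitaries with robust oblivious amplitude amplification. This suggests a question: \textit{can the circuit be read directly from the measurement statistics?}

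\subsection{Summary of the main result}

It can. The following is a short form of Theorem~\ref{th:main} in Section~\ref{sec:learning}, and it implies both (A) and (B).

\begin{result}
A polynomial-time algorithm makes $\tilde O(s^6/\epsilon^2)$ forward queries to a nearly $(s,\epsilon)$-sparse unitary and, with high probability, outputs a circuit within $O(\epsilon)$ of it in diamond distance.
\end{result}

Both obstacles disappear if the object to be learned is
\[
H=\begin{pmatrix}0&U^\dagger\otimes U\\ U\otimes U^\dagger&0\end{pmatrix}.
\]
The Pauli coefficients of $H$ are the real and imaginary parts of the products $\alpha_x\overline{\alpha_y}$. Each is the mean of a one-query experiment with values in $\{0,\pm1\}$, so there is no phase to fix and nothing to divide by. Moreover, $H^2=I$, so evolving under $H$ for time $\pi/2$ applies $H$ itself, and hence $U$. Our estimate of $H$ is a real combination of Pauli strings. Evolution under it is automatically unitary and is approximated by a product of Pauli rotations.

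The proof thus consists of three short lemmas, proved in full below: list the frequent labels, average, and multiply rotations. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\textbf{Work}&\textbf{Target}&\textbf{Queries}&\textbf{Circuit error}\\\hline
\citet{GL25}&exactly $s$-sparse&$O(s^2/\epsilon^2)$&$O(\epsilon)$\\\hline
\citet{HH26}&nearly $(s,\epsilon)$-sparse&$\tilde O(s^6/\epsilon^4)$&$O(\sqrt{s\epsilon})$\\\hline
Theorem~\ref{th:main}&nearly $(s,\epsilon)$-sparse&$\tilde O(s^6/\epsilon^2)$&$O(\epsilon)$
\end{tabular}
\caption{Learning Pauli sparse unitaries in diamond distance from forward queries.}\label{tab}
\end{table}

\paragraph{Organization}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:est} describes the measurements. Section~\ref{sec:learning} builds the circuit and proves the theorem, and Section~\ref{sec:conclusion} closes with two questions.

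\section{Related Work}\label{sec:related}

Besides \citet{HH26}, the closest work is that of \citet{GL25} on exactly sparse unitaries. They reduce the problem to copy-optimal tomography of a sparse pure state, and note that an algorithm for the polar decomposition turns their estimate into a channel. \citet{Sen26} gives a faster algorithm for sparse pure states and remarks that it tolerates approximate sparsity. These methods have a better dependence on $s$ than ours, and we expect that advantage to extend to nearly sparse unitaries. Our aim is simplicity: we use no pure-state tomography, block encoding or amplitude amplification.

Our ingredients all have precedents. Sampling Pauli labels from the Choi state goes back to \citet{MO10}, and it is also the first step of \citet{HH26} and \citet{GL25}. \citet{ADEP24} learn low-degree channels in $\ell_2$-distance by sampling the diagonal of the process matrix and then estimating selected entries. Section~\ref{sec:est} follows the same plan. The three-outcome test we use for an entry is a version of the selective tomography of \citet{BP12}.

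On the circuit side, $U\otimes U^\dagger$ is the target in the work of \citet{HLB24} on shallow circuits, and in its generalization by \citet{GL25}. There it is assembled from conjugated Pauli operators. Applying a unitary by evolving under its Hermitian dilation is due to \citet{JW09}, and simulation by product formulas is due to \citet{Llo96}.

What we add is the observation that these pieces fit together with no reconstruction step between them. The process matrix of $U$ is already the list of Pauli coefficients of a Hamiltonian whose evolution applies $U$.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.}
We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_1$ for the trace norm. Throughout, $s\ge1$ is an integer and $\epsilon,\delta\in(0,1]$. Larger $\epsilon$ needs no treatment, since any two channels are within diamond distance $2$.

\subsection{Learning model}

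A query applies the unknown $U$ to $n$ qubits of the learner's workspace. Neither $U^\dagger$ nor controlled-$U$ is available. Circuits consist of one- and two-qubit gates and may use ancillas. A hypothesis channel $\CE$ is compared with $\CU(\rho)=U\rho U^\dagger$ through
\[
d_\diamond(\CE,\CU)=\max_\rho\norm{((\CE-\CU)\otimes\mathrm{id})(\rho)}_1,
\]
where $\rho$ ranges over joint states of the input and a reference system.

\subsection{Pauli decomposition and Bell sampling}

Label the Pauli matrices $I,X,Y,Z$ by the four two-bit strings. Concatenating labels indexes the $n$-qubit Pauli strings as $\sigma^x$ with $x\in\{0,1\}^{2n}$. These operators are Hermitian, have norm one, and form a basis, so we can write $U=\sum_x\alpha_x\sigma^x$.

\begin{definition}[\citealp{HH26}]
$U$ is \emph{nearly $(s,\epsilon)$-sparse} if $\sum_{x\notin\mathcal S}|\alpha_x|\le\epsilon$ for some set $\mathcal S$ of at most $s$ labels.
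\end{definition}

Let $\ket{\Phi}=(\ket{00}+\ket{11})/\sqrt2$. The four states $(\sigma^x\otimes I)\ket\Phi$, $x\in\{0,1\}^2$, are orthonormal, so a fixed two-qubit gate sends each of them to the corresponding $\ket x$. Apply $U$ to the first halves of $n$ copies of $\ket\Phi$, and then apply this gate to each pair. By linearity, one query and $O(n)$ gates have prepared
\[
\ket\alpha=\sum_x\alpha_x\ket x .
\]

\subsection{Hermitian dilation}

For an operator $A$, define
\[
D(A)=\ket1\bra0\otimes A+\ket0\bra1\otimes A^\dagger .
\]
The map $D$ is additive, $D(A)$ is Hermitian, and $D(A)^2$ is block diagonal with blocks $A^\dagger A$ and $AA^\dagger$. Hence $\norm{D(A)}=\norm A$, and $D(A)^2=I$ when $A$ is unitary. For a Pauli string $P$ and $z\in\mathbb C$,
\begin{equation}\label{eq:D}
D(zP)=\begin{pmatrix}0&\bar z\\ z&0\end{pmatrix}\otimes P=\big(\Re(z)X+\Im(z)Y\big)\otimes P .
\end{equation}

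\subsection{Tail bounds}

\begin{fact}[\citealp{Che52,Hoe63}]\label{fact}
Let $K$ be a binomial random variable and $\mu>0$.
\begin{enumerate}
\item[(a)] If $\mathbb EK\ge\mu$, then $\Pr[K\le\mu/2]\le e^{-\mu/8}$. If $\mathbb EK\le\mu$, then $\Pr[K\ge2\mu]\le e^{-\mu/3}$.
\item[(b)] The average of $m$ independent copies of a $[-1,1]$-valued random variable differs from its mean by more than $\eta$ with probability at most $2e^{-m\eta^2/2}$.
\end{enumerate}
\end{fact}

\section{Finding Large Pauli Coefficients and Estimating Their Products}\label{sec:est}

All queries are made by the two subroutines of this section. The first chooses a short list of labels, and the second estimates the products $\alpha_x\overline{\alpha_y}$ on that list.

\subsection{Finding the labels of large coefficients}

\begin{algorithm}[Frequent labels]\label{alg:find}
Put $\theta=\epsilon/s$ and $m_1=\lceil8\theta^{-2}\ln(6s/\delta)\rceil$. Measure $m_1$ copies of $\ket\alpha$ in the computational basis. Return the set $\CX$ of the $10s$ most frequent outcomes, breaking ties arbitrarily, or of all observed outcomes if there are fewer.
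\end{algorithm}

\begin{lemma}\label{lm:find}
If $U$ is nearly $(s,\epsilon)$-sparse, then $\sum_{x\notin\CX}|\alpha_x|\le2\epsilon$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Call $x$ \emph{large} if $|\alpha_x|\ge\theta$, and \emph{small} otherwise. Counting inside and outside $\mathcal S$ separately, there are at most $s+\epsilon/\theta=2s$ large labels, and
\[
\sum_{x\text{ small}}|\alpha_x|\le s\theta+\epsilon=2\epsilon,
\qquad\text{so}\qquad
\sum_{x\text{ small}}|\alpha_x|^2\le2\epsilon\theta=2s\theta^2 .
\]
It suffices to show that $\CX$ contains every large label.

Let $\mu=m_1\theta^2$. By Fact~\ref{fact}(a), except with probability $2se^{-\mu/8}+e^{-2s\mu/3}\le3se^{-\mu/8}\le\delta/2$, each large label occurs more than $\mu/2$ times and the small labels together occur fewer than $4s\mu$ times. The labels occurring more than $\mu/2$ times are then the large ones and at most $8s$ small ones. There are at most $10s$ of these, so all of them lie in $\CX$.
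\end{proof}

\subsection{Estimating products of coefficients}

Fix $\CX$ and let $V=\sum_{x\in\CX}\alpha_x\sigma^x$. Since $V\otimes V^\dagger=\sum_{x,y\in\CX}\alpha_x\overline{\alpha_y}\,\sigma^x\otimes\sigma^y$, equation~\eqref{eq:D} gives
\begin{equation}\label{eq:expansion}
D(V\otimes V^\dagger)
=\sum_{x,y\in\CX}\big(\Re(\alpha_x\overline{\alpha_y})X+\Im(\alpha_x\overline{\alpha_y})Y\big)\otimes\sigma^x\otimes\sigma^y
=:\sum_{j=1}^Mh_jP_j .
\end{equation}
Here $M=2|\CX|^2$, and the $P_j$ are the Pauli strings $B\otimes\sigma^x\otimes\sigma^y$ with $B\in\{X,Y\}$ and $x,y\in\CX$.

\begin{algorithm}[Averaging]\label{alg:est}
Put $m_2=\lceil2(M/\epsilon)^2\ln(4M/\delta)\rceil$. For each $P_j=B\otimes\sigma^x\otimes\sigma^y$, return the average score $\hat h_j$ of $m_2$ runs of the following experiment.
\begin{enumerate}
\item Prepare $\frac1{\sqrt2}(\ket0+\ket1)\otimes\ket\alpha$.
\item Using CNOT gates controlled by the first qubit, XOR the string $x\oplus y$ into the second register.
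\item Measure $B$ on the first qubit, and measure the second register in the computational basis. The score is the outcome $\pm1$ of $B$ if the register reads $y$, and $0$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lm:est}
For every fixed $\CX$, we have $\sum_j|\hat h_j-h_j|\le\epsilon$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
After step 2 the state is $\frac1{\sqrt2}\sum_z(\alpha_z\ket0+\alpha_{z\oplus x\oplus y}\ket1)\ket z$. Its term with $z=y$ is $\ket v\ket y$, where $\ket v=(\alpha_y\ket0+\alpha_x\ket1)/\sqrt2$. The mean score is therefore $\bra vB\ket v$. This equals $\Re(\alpha_x\overline{\alpha_y})$ for $B=X$ and $\Im(\alpha_x\overline{\alpha_y})$ for $B=Y$, which is $h_j$ in both cases. By Fact~\ref{fact}(b), $|\hat h_j-h_j|>\epsilon/M$ has probability at most $\delta/(2M)$. A union bound over $j$ finishes the proof.
\end{proof}

\section{Learning the Unitary}\label{sec:learning}

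We first turn the averages into a circuit, and then bound its distance from $U$.

\subsection{Efficient implementation via Pauli rotations}

\begin{algorithm}[Learning and implementation]\label{alg:main}
Run Algorithms~\ref{alg:find} and~\ref{alg:est}. Put $r=\lceil5M^2/\epsilon\rceil$, $\tau=\pi/(2r)$, and
\[
W=\Big(\prod_{j=1}^Me^{i\tau\hat h_jP_j}\Big)^{r}.
\]
Return the circuit $\CE$ that, on an $n$-qubit input $\rho$, applies $W$ to $\ket0\bra0\otimes\rho\otimes\ket{0^n}\bra{0^n}$ and discards the first and last registers.
\end{algorithm}

\begin{lemma}\label{lm:circuit}
If $H$ is Hermitian, $H^2=I$, and $\norm{\sum_j\hat h_jP_j-H}\le\gamma$, then $\norm{W-iH}\le\frac\pi2\gamma+\epsilon$.
\end{lemma}

\begin{proof}
Expand the unitaries $T=\prod_je^{i\tau\hat h_jP_j}$ and $R=e^{i\tau H}$ as power series in $\tau$. Their constant terms agree, and their linear terms differ by at most $\tau\gamma$ in norm. Since $\norm{\hat h_jP_j}\le1$ and $\norm H=1$, each series is dominated in norm, degree by degree, by that of $e^{\tau M}$. As $\tau M\le1$, the remaining terms of each have total norm at most $e^{\tau M}-1-\tau M\le(\tau M)^2$. Thus $\norm{T-R}\le\tau\gamma+2(\tau M)^2$.

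Because $H^2=I$, we have $R^r=\cos(\pi/2)I+i\sin(\pi/2)H=iH$. Replacing the $r$ unitary factors one at a time,
\[
\norm{W-iH}=\norm{T^r-R^r}\le r\norm{T-R}\le\frac\pi2\gamma+\frac{\pi^2M^2}{2r}\le\frac\pi2\gamma+\epsilon .\qedhere
\]
\end{proof}

\subsection{Learning nearly sparse unitaries}

\begin{theorem}\label{th:main}
Let $U$ be a nearly $(s,\epsilon)$-sparse $n$-qubit unitary. Algorithm~\ref{alg:main} makes
\[
O\Big(\frac{s^6}{\epsilon^2}\log\frac{2s}{\delta}\Big)
\]
forward queries, runs in time $\poly(n,s,1/\epsilon,\log(1/\delta))$, and outputs a circuit $\CE$ of $O(ns^6/\epsilon)$ gates. With probability at least $1-\delta$,
\[
d_\diamond(\CE,\CU)\le32\epsilon .
\]
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lm:find} and~\ref{lm:est} both hold. The first gives $\norm{U-V}\le2\epsilon$, hence $\norm V\le3$ and
\[
\norm{U\otimes U^\dagger-V\otimes V^\dagger}
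\le\norm{(U-V)\otimes U^\dagger}+\norm{V\otimes(U-V)^\dagger}\le8\epsilon .
\]
Let $H=D(U\otimes U^\dagger)$, which is Hermitian with $H^2=I$. By \eqref{eq:expansion} and Lemma~\ref{lm:est},
\[
\Big\lVert\sum_j\hat h_jP_j-H\Big\rVert
\le\sum_j|\hat h_j-h_j|+\norm{D(V\otimes V^\dagger-U\otimes U^\dagger)}\le9\epsilon .
\]
Lemma~\ref{lm:circuit} now shows that the unitary $W_0=iH$ satisfies $\norm{W-W_0}\le(\frac{9\pi}2+1)\epsilon\le16\epsilon$.

For every input $\ket\psi$,
\[
W_0\big(\ket0\otimes\ket\psi\otimes\ket{0^n}\big)=i\ket1\otimes U\ket\psi\otimes U^\dagger\ket{0^n}.
\]
So the circuit $\CE$, with $W_0$ in place of $W$, implements $\CU$ exactly. For any state $\omega$ of the three registers and a reference system,
\[
\norm{W\omega W^\dagger-W_0\omega W_0^\dagger}_1
\le\norm{(W-W_0)\omega W^\dagger}_1+\norm{W_0\omega(W-W_0)^\dagger}_1\le32\epsilon .
\]
Discarding registers does not increase the trace norm, so $d_\diamond(\CE,\CU)\le32\epsilon$.

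It remains to count resources. We always have $M\le200s^2$, so the number of queries $m_1+Mm_2$ is as claimed. Each query is accompanied by $O(n)$ gates, and the classical work is to sort labels, take averages and write down $W$. The circuit $W$ consists of $rM=O(s^6/\epsilon)$ Pauli rotations. Each takes $O(n)$ gates, since single-qubit basis changes and a ladder of CNOT gates conjugate it to a single-qubit $Z$ rotation.
\end{proof}

Since $s^6/\epsilon^2\le s^6/\epsilon^4$ and $\epsilon\le\sqrt{s\epsilon}$, the single output $\CE$ establishes both (A) and (B).

\begin{remark}
The mapping in (A) can also be taken to be conjugation by an $n$-qubit unitary, since (A) places no bound on time. Fix a finite $\epsilon$-net of the $n$-qubit unitary channels in diamond distance and output its element closest to $\CE$. That element is within $33\epsilon$ of $\CE$, hence within $65\epsilon$ of $\CU$, and finding it costs no queries.
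\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Passing from $U$ to $U\otimes U^\dagger$ makes the estimation problem linear, and passing to the Hermitian dilation turns the estimates into rotation angles. This gives an elementary proof of the theorem of Honjani and Heidari, with a better dependence on $\epsilon$ and no loss of accuracy in the efficient implementation.

Two questions remain. Can an equally direct method reach the $s^2$ dependence that \citet{GL25} obtain for exactly sparse unitaries? And can the $n+1$ ancillas of the output circuit be removed while keeping the running time polynomial?

\begin{thebibliography}{99}

\bibitem[Arunachalam et~al.(2024)]{ADEP24}
S.~Arunachalam, A.~Dutt, F.~Escudero Guti\'errez, and C.~Palazuelos.
Learning low-degree quantum objects. arXiv:2405.10933, 2024.

\bibitem[Bendersky and Paz(2012)]{BP12}
A.~Bendersky and J.~P. Paz.
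Selective and efficient quantum state tomography and its application to quantum process tomography. arXiv:1211.2983, 2012.

\bibitem[Chernoff(1952)]{Che52}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[Grewal and Liang(2025)]{GL25}
S.~Grewal and D.~Liang.
Efficient learning of structured quantum circuits via Pauli dimensionality and sparsity. arXiv:2510.00168, 2025; revised version, 2026.

\bibitem[Haah et~al.(2023)]{HKOT23}
J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang.
Query-optimal estimation of unitary channels in diamond distance. In \emph{FOCS}, pages 363--390, 2023.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

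\bibitem[Honjani and Heidari(2026)]{HH26}
Z.~Honjani and M.~Heidari.
Query learning nearly Pauli sparse unitaries in diamond distance. arXiv:2604.00203, 2026.

\bibitem[Huang et~al.(2024)]{HLB24}
H.-Y. Huang, Y.~Liu, M.~Broughton, I.~Kim, A.~Anshu, Z.~Landau, and J.~R. McClean.
Learning shallow quantum circuits. In \emph{STOC}, 2024.

\bibitem[Jordan and Wocjan(2009)]{JW09}
S.~P. Jordan and P.~Wocjan.
Efficient quantum circuits for arbitrary sparse unitaries. arXiv:0904.2211, 2009.

\bibitem[Lloyd(1996)]{Llo96}
S.~Lloyd.
Universal quantum simulators. \emph{Science}, 273(5278):1073--1078, 1996.

\bibitem[Montanaro and Osborne(2010)]{MO10}
A.~Montanaro and T.~J. Osborne.
Quantum boolean functions. \emph{Chicago Journal of Theoretical Computer Science}, 2010. arXiv:0810.2435.

\bibitem[Sen(2026)]{Sen26}
A.~Sen.
Learning sparse quantum states. arXiv:2609.12219, 2026.

\end{thebibliography}
\end{document}
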